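# Undecidable Identifiability of Markov Switching Models with Instantaneous Effects or Analytic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series that alternate between latent regimes are commonly described by *Markov switching models* (MSMs). When the regime process is unrestricted, an MSM is identifiable exactly when the products of its transition densities along regime paths are linearly independent. Consecutive factors share a variable, so independence can hold for short series and fail for long ones. We ask how late the first failure can occur, and show that no computable bound exists. Identifiability at all lengths is undecidable for three strictly positive transition matrices, for three Gaussian additive noise models with one instantaneous ReLU effect, and for scalar models with Gaussian noise and real-analytic mechanisms. We also characterise the parameter sets on which a finite-state polynomial family can fail to be identifiable: they are exactly the recursively enumerable unions of zero sets of integer polynomials. In particular, one family is identifiable precisely at irrational parameter values. In contrast, we give exact criteria for two regimes with positive densities, and for polynomial exponential families with arbitrary measurable dependence on the past.

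## 1 Introduction

Economies move between expansion and recession, and physiological signals move between rest and activity. *Markov switching models* (MSMs) describe such data by letting a discrete latent regime select the transition mechanism at each step (Hamilton, 1989). To interpret a fitted model, one needs to know that the observations determine the law of the regimes.

Recent theory treats an MSM as a finite mixture over regime paths and leaves the law of those paths unrestricted (Balsells-Rodas et al., 2024; 2026a). Identifiability then amounts to linear independence of the *product family* of transition densities. The obstacle is that consecutive factors overlap in one variable. Hulsman et al. (2026) extend this theory to instantaneous effects and exponential family noise, with mechanisms that may be piecewise real-analytic. They control the overlap through analyticity and a finite polynomial reparametrisation, and they leave linear independence in more general settings open.

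These results give conditions under which the overlap does no harm at any length. We ask what happens without such conditions. **How far can the overlap reach? Is there a length, computable from the model, beyond which no first linear dependence can appear?** One might expect so, since the continuous or discrete state is observed and each factor involves only two time points. The answer is no, even for real-analytic mechanisms.

Our contributions are as follows.

- We give necessary and sufficient conditions for identifiability of polynomial exponential family transitions, and of two regimes with positive densities (Sec. 3.1).
- We prove that identifiability is undecidable in three classes of MSMs. In the finite-state class, three regimes is the exact threshold (Sec. 3.2).
- We characterise the parameter sets on which identifiability can fail (Sec. 3.3).

## 2 Background

We write $[n]=\{1,\dots,n\}$, and $\phi,\Phi$ for the standard normal density and distribution function. The state space $\mathcal X$ is either finite, with counting measure, or $\mathbb R^D$, with Lebesgue measure. The regime set is $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$.

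### 2.1 Regime-Switching Structural Causal Models

An acyclic regime-switching structural causal model generates
$$X_t\leftarrow f_{R_t}\big(\mathrm{Pa}(R_t),\epsilon_t\big),\qquad t\ge1.$$
The parents are coordinates of $X_{t-1}$ (lagged effects) or of $X_t$ (instantaneous effects). The noise is i.i.d., and the noise, the regime process and $X_0$ are mutually independent. The model induces a family $\mathcal P=\{p_a(y\mid x)\}_{a\in\mathcal A}$ of transition densities.

### 2.2 Markov Switching Models

Let $X_0$ have a known positive density. If $R_{1:T}$ has law $\mu$, then
$$p(x_{1:T}\mid x_0)=\sum_{r\in\mathcal A^T}\mu(r)\prod_{t=1}^T p_{r_t}(x_t\mid x_{t-1}).\tag{1}$$

**Relations.** A *relation of length $T$* is a non-zero $\lambda\in\mathbb R^{\mathcal A^T}$ such that
$$\sum_{r\in\mathcal A^T}\lambda(r)\prod_{t=1}^T p_{r_t}(x_t\mid x_{t-1})=0\quad\text{a.e.}\tag{2}$$
Tensoring a relation on either side with a non-zero vector gives a longer relation. Hence relations exist at all lengths beyond some threshold, or at none.

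**Definition 2.1 (Identifiability Horizon).** The *horizon* $H(\mathcal P)\in\{0,1,\dots,\infty\}$ is the supremum of the $T\ge0$ for which there is no relation of length $T$. We call $\mathcal P$ *identifiable* if $H(\mathcal P)=\infty$. Relations and horizons are defined in the same way for any finite family of functions of two variables.

**Identifiable MSMs.** Integrating (2) shows that every relation is a multiple of a difference of two probability vectors. Thus (1) determines $\mu$, for every $\mu$, if and only if $T\le H(\mathcal P)$. This is the criterion of Yakowitz & Spragins (1968).

For distinct kernels, this is also the notion in Hulsman et al. (2026, Def. 2.1), except that we omit the initial regime. It can be restored without changing any horizon. One appends a coordinate that no mechanism reads, which has linearly independent densities across regimes at time zero and is pure noise afterwards.

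## 3 Identifiability Theory

A finite horizon is not an artefact of non-stationary regime laws, and observing a longer series does not cure it. All proofs are in App. B.

**Proposition 3.1 (Stationary Witnesses).** *We have $H(\mathcal P)<\infty$ if and only if some stationary Markov chain of finite order, with positive transition probabilities, differs from i.i.d. uniform switching but induces the same law of $(X_t)_{t\ge0}$.*

### 3.1 Exact Criteria

We begin with transitions of the form produced by the polynomial reparametrisation of Hulsman et al. (2026), and we drop all regularity in the past. Each history $x$ divides $\mathcal A$ into classes of regimes with equal densities $p_a(\cdot\mid x)$. Call $S\subseteq\mathcal A$ a *coincidence class* if it is such a class for a set of $x$ of positive measure.

**Theorem 3.2 (Exponential Family Transitions).** *Let $p_a(y\mid x)=h(y)\exp q_a(x,y)$ on $\mathbb R^D$, where $h>0$ and each $q_a$ is measurable in $x$ and polynomial in $y$. If the indicator vectors of the coincidence classes span $\mathbb R^K$, then $H(\mathcal P)=\infty$. Otherwise $H(\mathcal P)=0$.*

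For example, unit-variance Gaussian transitions with means $0$, $\max(x,0)/2$ and $\min(x,0)/2$ are identifiable, although no history separates all three. Adding the mean $x/2$ gives horizon zero. More generally, one step settles every additive Gaussian model whose effects are all lagged.

**Theorem 3.3 (Two Regimes).** *Let $K=2$ and $p_0>0$. Then $T\le H(\mathcal P)$ if and only if $\prod_{t=1}^T(p_1-p_0)(x_t\mid x_{t-1})$ is not a.e. zero.*

For two positive matrices, the horizon is therefore the supremum of the walk lengths in the directed graph of entries where they differ. It is infinite exactly when this graph has a cycle. Intermediate values occur: if two $n\times n$ matrices differ exactly at $(i,i+1)$ and $(i,i+2)$ for $i\le n-2$, the horizon is $n-2$.

### 3.2 Undecidability

**Definition 3.4 (Model Classes).**

- **(m1) Finite-state.** $\mathcal P$ consists of three strictly positive, doubly stochastic matrices.
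- **(m2) One instantaneous effect.** There are three regimes, the noise is standard Gaussian, and
$$X_{t,1}\leftarrow\epsilon_{t,1},\qquad X_{t,2}\leftarrow g_{R_t}(X_{t-1,1},X_{t,1})+\epsilon_{t,2},$$
where each $g_a$ is a ReLU network with two hidden layers.
- **(m3) Real-analytic.** $\mathcal X=\mathbb R$ and
$$p_a(y\mid x)=\phi(y)\big(1+q_a(\tanh x,\tanh y)\big).$$
Each $q_a$ is a polynomial, odd in each argument, whose coefficients have absolute values summing to at most $1/2$.

In (m3), every regime preserves the standard normal law. Let $F_a(\cdot\mid x)$ be the distribution function of $p_a(\cdot\mid x)$. The model is generated from Gaussian noise by $X_t\leftarrow F_{R_t}^{-1}(\Phi(\epsilon_t)\mid X_{t-1})$. This mechanism is an increasing diffeomorphism in the noise, and it is jointly real-analytic by the implicit function theorem.

Distinct regimes in (m2) and (m3) therefore satisfy the conditions on noise and transitions in Hulsman et al. (2026, Ass. 3.1–3.3). We do not impose their polynomial reparametrisation (Ass. 3.4).

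**Theorem 3.5 (Undecidable Identifiability).** *In each of the classes (m1)–(m3), with models specified by rational numbers:*

1. *no algorithm decides whether a given model is identifiable;*
2. *no computable function of the model bounds its horizon whenever that horizon is finite.*

*In (m1) and (m3), both claims hold within one fixed family $\mathcal P_\theta$, affine in $\theta$, at $\theta=1,\frac12,\frac13,\dots$*

Thus Ass. 3.4 of Hulsman et al. cannot be replaced by any condition that is both exact and algorithmically checkable. The results of Sec. 3.1 show where the difficulty enters. Class (m1) becomes decidable with two regimes, by Thm. 3.3. In class (m2), deleting the instantaneous edge reduces the question to a single step, by Thm. 3.2. Positivity cannot be dropped from Thm. 3.3, since the problem is undecidable for two stochastic matrices with zero entries (Rem. B.7).

### 3.3 Non-Identifiable Parameter Sets

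Generic identifiability results usually confine the exceptions to one algebraic set (Allman et al., 2009). For MSMs, the exceptions can be as complicated as the definition permits. Below, all polynomial or affine dependence on $\theta$ has rational coefficients.

**Theorem 3.6 (Universality).** *For $\mathcal E\subseteq[0,1]^d$, the following are equivalent.*

1. *$\mathcal E=\{\theta: H(\mathcal P_\theta)<\infty\}$ for a finite-state family with entries polynomial in $\theta\in[0,1]^d$.*
2. *The same holds for a family in (m1) with entries affine in $\theta$.*
3. *The same holds for a family in (m3) with coefficients affine in $\theta$.*
4. *$\mathcal E=\bigcup_{k\ge1}\{\theta\in[0,1]^d:P_k(\theta)=0\}$ for a computable sequence of integer polynomials $P_k$.*

Enumerating the polynomials of degree one, or all non-zero polynomials, gives the following.

**Corollary 3.7.** *Each of (m1) and (m3) contains an affine family, indexed by $\theta\in[0,1]$, that is identifiable exactly when $\theta$ is irrational. Each contains another that is identifiable exactly when $\theta$ is transcendental.*

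By condition 4, a family in Thm. 3.6 with one identifiable member is identifiable almost everywhere. By Cor. 3.7, it need not be identifiable on any non-empty open set.

## 4 Related Work

**Identifiability in MSMs.** Classical results for hidden Markov models (Allman et al., 2009; Gassiat et al., 2016) have no overlapping variables. The overlap problem was formulated by Balsells-Rodas et al. (2024), and treated for several lags by Balsells-Rodas et al. (2026a). Balsells-Rodas et al. (2026b) allow switching that depends on the past state, with analytic Gaussian transitions. Closest to us are Hulsman et al. (2026), whose model class and notion of identifiability we adopt. These works give sufficient conditions. Their parametric instances make the transition densities linearly independent at almost every fixed history, which Thms. 3.2 and 3.3 do not require.

**Decision Problems for Latent Processes.** Zubia & Jansen (2026) study the complexity of deciding whether a given hidden Markov model is identifiable. There the hidden chain has finitely many parameters, whereas here its order is unrestricted. Undecidability results are known for injectivity of the acceptance probabilities of probabilistic automata (Bell, 2019) and for the capacity of finite-state channels (Elkouss & Pérez-García, 2018). Those results use sums over unobserved state paths to form matrix products. In our setting the state is observed, and the likelihood given the regimes is a product of scalars. The computation must therefore be carried by the linear dependencies between likelihoods.

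**Techniques.** Our reduction passes through matrix mortality (Paterson, 1970). Encoding Diophantine equations in matrix products is standard (e.g. Bell et al., 2008), and Anick (1985) encodes them in graded algebras. Lem. B.2 uses the fact that matrix algebras are zero product determined (Brešar et al., 2009). Automata in which every state is initial and final are studied by Kao et al. (2009). Our marker words follow Gilbert (1960), and Lem. B.6 borrows the gauge freedom of matrix product states (Pérez-García et al., 2007). We prove the versions we need.

## 5 Conclusion

The overlap between consecutive transitions can hide a loss of identifiability for longer than any computable bound. Neither positivity nor real-analyticity prevents this, and one instantaneous ReLU effect produces it in an additive Gaussian model.

Our constructions are large and highly structured, so they limit general criteria and do not describe typical fitted models. Their kernels are linearly independent, and what is lost is the law of the regime process. The undecidability results do not cover regime chains of a known, fixed order. Finally, the number of regimes in our analytic family is fixed but large, and we do not know the smallest number that suffices.

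## A Background Results

**Lemma A.1 (Davis–Putnam–Robinson–Matiyasevich; see Matiyasevich, 1993).** *For every recursively enumerable $S\subseteq\mathbb N$ there is an integer polynomial $Q$ such that $N\in S$ if and only if $Q(N,n_1,\dots,n_l)=0$ for some $n_1,\dots,n_l\in\mathbb N$.*

**Lemma A.2 (Regular Languages; see Hopcroft & Ullman, 1979).** *Regular languages are closed under union, difference, concatenation, star, and replacement of letters by words. Each is the set of label sequences of walks from an initial to a final vertex in a finite directed multigraph whose edges are labelled by letters. All these constructions are effective.*

**Lemma A.3 (Classical).** *If real polynomials $q_1,\dots,q_k$ on $\mathbb R^D$ have non-constant pairwise differences, then $e^{q_1},\dots,e^{q_k}$ are linearly independent on every set of positive measure.*

*Proof:* A combination vanishing on such a set is real-analytic, so it vanishes everywhere. Choose a line on which all differences remain non-constant. If the combination were non-trivial, one of its terms would dominate the rest at infinity along this line. ∎

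## B Proofs for Identifiability Theory

Apps. B.1–B.3 prove Prop. 3.1 and the two exact criteria. Apps. B.4–B.6 prove Thms. 3.5 and 3.6.

### B.1 Stationary Witnesses

*Proof of Prop. 3.1:* If $H(\mathcal P)=\infty$, the observed law determines every finite-dimensional marginal of the regime process.

Conversely, let $\lambda$ be a relation of length $T$. Put $N=2T+5$ and $\delta=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$. Define $\psi$ on $\mathcal A^N$ by
$$\psi\big(b\;1^{T+1}\,0\,w\,0\;b'\big)=\delta(b)\lambda(w)\delta(b'),\qquad b,b'\in\mathcal A,\ w\in\mathcal A^T,$$
and $\psi=0$ on all other words. Choose $\eta>0$ with $\eta|\psi|<1$.

Since $\psi$ sums to zero over its last letter, the numbers $K^{-1}(1+\eta\psi(r_{t-N+1:t}))$ are positive transition probabilities of order $N-1$. Since $\psi$ sums to zero over its first letter, the uniform law on $\mathcal A^{N-1}$ is stationary. For $M\ge N$, the stationary chain has
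$$\mu(r_{1:M})=K^{-M}\prod_{t=N}^M\big(1+\eta\psi(r_{t-N+1:t})\big),\tag{3}$$
which is not uniform.

Call $1^{T+1}0w0$ a *core*. Two cores at different positions of one word cannot overlap, because the opening run of the later core would cover one of the two displayed zeros of the earlier one.

Expand (3), and consider a non-empty product of shifts of $\psi$ that is not identically zero. Its cores occupy disjoint intervals. Each factor reads only one position beyond either end of its core, so the block $w$ of one factor is read by no other. The product is therefore $\lambda(w)$ times a function of the remaining positions, and it contributes zero to (1). Only the uniform term remains. ∎

### B.2 Exponential Family Transitions

*Proof of Thm. 3.2:* Partition $\mathcal X$ into finitely many measurable cells according to the partition of $\mathcal A$ induced by $x$, and discard the null cells. For a cell $C$, let $U_C$ be the span of its class indicators. Put $U=\sum_CU_C$ and $\mathbf p(x,y)=(p_a(y\mid x))_a$.

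For $x\in C$ we have $\mathbf p(x,y)\in U_C$. So if $U\ne\mathbb R^K$, any non-zero vector orthogonal to $U$ is a relation of length one.

By Lem. A.3, a vector orthogonal to $\mathbf p(x,y)$ for a positive-measure set of $y$ is orthogonal to $U_C$. Let $\lambda$ satisfy (2) on a product of cells $C_0\times\dots\times C_T$. Varying $x_T$ lets us replace the last factor $\mathbf p(x_{T-1},x_T)$ by any class indicator of $C_{T-1}$. This indicator does not depend on $x_{T-1}$, so the step can be repeated. We obtain
$$\lambda\perp U_{C_0}\otimes\dots\otimes U_{C_{T-1}}.$$
The cells were arbitrary, so every solution of (2) is orthogonal to $U^{\otimes T}$. If $U=\mathbb R^K$, it is zero. ∎

### B.3 Two Regimes

*Proof of Thm. 3.3:* Put $z(x,y)=p_1(y\mid x)/p_0(y\mid x)-1$ and $z_t=z(x_{t-1},x_t)$. Relations correspond to non-zero multi-affine polynomials $\Lambda$ with $\Lambda(z_1,\dots,z_T)=0$ a.e. If $z_1\cdots z_T=0$ a.e., we have a relation. Assume otherwise, and suppose that such a $\Lambda$ exists.

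Let $B_0$ be the set of $x$ with $z(x,\cdot)=0$ a.e. Let $B_{k+1}$ be the set of $x$ such that $z(x,\cdot)\neq0$ on a positive-measure subset of $B_k$. Put $C=\mathcal X\setminus\bigcup_kB_k$.

*Case 1: $C$ has positive measure.* For $x\in C$, the function $z(x,\cdot)$ vanishes a.e. outside $C$, is not a.e. zero, and has mean zero under $p_0(\cdot\mid x)$. It therefore takes both signs on positive-measure subsets of $C$. Write $\Lambda=\Lambda_0+z_T\Lambda_1$. Varying $x_T\in C$ shows that $\Lambda_0$ and $\Lambda_1$ vanish along almost every path in $C$. Induction gives $\Lambda=0$, a contradiction.

*Case 2: $C$ is null.* For some $k$, the paths with $z_1\cdots z_T\ne0$ and $x_T\in B_k$ have positive measure. By Fubini's theorem, almost all of them have $x_{T-j}\in B_{k+j}$ for every $j\le T$. So $B_{k+T}$ has positive measure. If some $B_j$ is null, all later sets are empty. Hence $B_0,\dots,B_T$ all have positive measure.

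Let $J\subseteq[T]$ be inclusion-minimal such that $\prod_{t\in J}z_t$ occurs in $\Lambda$. Let $k_t\ge0$ be maximal with $t+1,\dots,t+k_t\in J$. Choose $x_t\in B_{k_t}$ successively for $t=0,\dots,T$.

- If $t\in J$, then $k_{t-1}=k_t+1$, so a positive-measure set of choices gives $z_t\ne0$.
- If $t\in[T]\setminus J$, then $x_{t-1}\in B_0$, so almost every choice gives $z_t=0$.

We obtain a positive-measure set of paths on which $z_t\ne0$ exactly for $t\in J$. On these paths exactly one monomial of $\Lambda$ is non-zero, a contradiction. ∎

### B.4 From Polynomials to Arrays

An *array* is a map $v=(v_1,v_2):[n]^2\to\mathbb R^2$, viewed as a family of two functions. Its relations of length $T$ are the non-zero tensors orthogonal to every $v(i_0,i_1)\otimes\dots\otimes v(i_{T-1},i_T)$.

We use finite alphabets whose letters name vectors in a space $V$, and read a word $c_1\cdots c_\ell$ as $c_1\otimes\dots\otimes c_\ell$. A language *spans* if, for each $\ell\ge1$, its words of length $\ell$ span $V^{\otimes\ell}$.

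*Proof strategy:*

- Membership in $\mathcal E$ is expressed by the vanishing of a matrix product (Lem. B.1).
- A product vanishes exactly when a certain regular language fails to span (Lem. B.2).
- The language is moved to $\mathbb R^2$ and converted into an array (Lems. B.3 and B.4).
- The array is realised in each model class with the same horizon (App. B.5).

**Lemma B.1.** *Let $\mathcal E$ satisfy condition 4 of Thm. 3.6. There are square matrices $M_1(\theta),\dots,M_s(\theta)$, affine in $\theta$ with integer coefficients, such that for $\theta\in[0,1]^d$ some product of them is zero if and only if $\theta\in\mathcal E$.*

*Proof:* Start registers $(P,\nu,N)$ at $(0,1,0)$. Let letters $\gamma_1,\dots,\gamma_{d+2}$ act as follows:

- for $i\le d$, the letter $\gamma_i$ replaces $\nu$ by $\theta_i\nu$;
- $\gamma_{d+1}$ replaces $(P,\nu)$ by $(P+\nu,1)$, and $\gamma_{d+2}$ replaces it by $(P-\nu,1)$;
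- in addition, every $\gamma_i$ replaces $N$ by $(d+2)N+i$.

Every integer polynomial in $\theta$ is the final value of $P$ for some word, and the final value of $N$ determines the word. The values $N$ of the words that produce one of the polynomials $P_k$ form a recursively enumerable set. Take $Q$ for this set from Lem. A.1. Add counters $n_1,\dots,n_l$, starting at zero, and $l$ letters that each increment one counter.

For a word $\omega$ in the enlarged alphabet, evaluate the registers after reading $\omega$ and put
$$f(\omega)=2^{|\omega|}Q(N,n_1,\dots,n_l)+P.$$
On $[0,1]^d$ we have $|P|\le|\omega|<2^{|\omega|}$, while $Q$ is an integer. So $f(\omega)=0$ exactly when $Q=P=0$. Hence $f$ has a zero if and only if $\theta\in\mathcal E$.

Consider the row vector formed by $P,\nu,1$ and by $2^{|\omega|}$ times each monomial of degree at most $\deg Q$ in $(N,n_1,\dots,n_l)$. Each letter acts on it by a matrix that is affine in $\theta$ with integer coefficients. Thus $f(\omega)=\alpha^\top M_\omega\beta$ for integer vectors $\alpha,\beta$, where $M_\omega$ is the product along $\omega$.

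Adjoin $M_*=\beta\alpha^\top$. If $f(\omega)=0$, then $M_*M_\omega M_*=0$. If $f$ has no zero, then every product $\Pi$ of the matrices is non-zero, because $\alpha^\top\Pi\beta$ is a product of values of $f$. ∎

**Lemma B.2.** *Given $M_1,\dots,M_s\in\mathbb M=\mathbb R^{m\times m}$, there is a regular language over $V=\mathbb R^s\otimes\mathbb M$ that spans if and only if no product of the $M_\sigma$ is zero. The coordinates of its letters are $0$, $\pm1$ or entries of the $M_\sigma$.*

*Proof:* Write $[\sigma,A]=e_\sigma\otimes A$, and let $E_{ij}$ be the matrix units. Let $\mathcal B$ be the basis of all $[\sigma,E_{ij}]$, and put $\mathcal G=\{[\sigma,M_\sigma]:\sigma\in[s]\}$. Let $\mathcal Z$ consist of all two-letter words $[\sigma,A][\sigma',A']$ with
$$(A,A')=(E_{ij},E_{j'k})\quad\text{or}\quad(A,A')=(E_{ij}+E_{ij'},\,E_{jk}-E_{j'k}),\qquad j\ne j'.$$
Take
$$L=\mathcal B\ \cup\ \mathcal B^*\mathcal Z\mathcal B^*\ \cup\ \mathcal B\mathcal G^*\mathcal B.$$

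Length one is spanned by $\mathcal B$. For $\ell\ge2$, the space $V^{\otimes\ell}$ is a direct sum of copies of $\mathbb M^{\otimes\ell}$ indexed by $\omega\in[s]^\ell$. Each word of $L$ lies in one summand. Fix $\omega$, and let $\pi:\mathbb M^{\otimes\ell}\to\mathbb M$ be matrix multiplication, which is surjective.

We claim that the words of $\mathcal B^*\mathcal Z\mathcal B^*$ in this summand span $\ker\pi$. They lie in the kernel because $AA'=0$. Modulo pairs of the first kind, a tensor product of matrix units vanishes unless it is a chain $E_{i_0i_1}\otimes E_{i_1i_2}\otimes\dots\otimes E_{i_{\ell-1}i_\ell}$. Modulo both kinds, a chain depends only on $(i_0,i_\ell)$. The quotient therefore has dimension at most $m^2$, which proves the claim.

So $L$ spans this summand exactly when the images under $\pi$ of the words in $\mathcal B\mathcal G^*\mathcal B$ span $\mathbb M$. These images are $E_{ij}M_{\omega_2}\cdots M_{\omega_{\ell-1}}E_{kl}$. They span $\mathbb M$ if and only if the middle product is non-zero. ∎

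From now on, $\mathsf a=(1,0)$ and $\mathsf b=(0,1)$. A word in these two letters is *binary*.

**Lemma B.3.** *From a regular language $L$ over $V=\mathbb R^N$ one can construct a regular language over $\mathbb R^2$ that spans if and only if $L$ does. Its letters are $\mathsf a$, $\mathsf b$ and vectors $\mathsf a+\kappa\mathsf b$, with $\kappa$ a coordinate of a letter of $L$. If the letters of $L$ are integer vectors, one can instead use only $\mathsf a$, $\mathsf b$ and $\mathsf a+\mathsf b$.*

*Proof:* We use the following recoding. Let $\rho:W^{\otimes k}\to V$ be a linear surjection and $\mathcal B$ a basis of $W$. Let $\mathcal N$ be a finite set of $k$-letter words spanning $\ker\rho$. Suppose each letter $c$ of $L$ has a lift $\hat c$, a $k$-letter word with $\rho(\hat c)=c$. Let $\hat L$ be the union of

- the words $\hat c_1\cdots\hat c_\ell$ with $c_1\cdots c_\ell\in L$;
- the language $(\mathcal B^k)^*\mathcal N(\mathcal B^k)^*$;
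- all words over $\mathcal B$ whose length is not divisible by $k$.

At length $k\ell$, the second set spans $\ker\rho^{\otimes\ell}$. Hence the regular language $\hat L$ spans if and only if $L$ does.

For the first claim, take $W=\mathbb R^2$ and $k=N$. Let $\rho$ send the binary word whose only $\mathsf b$ is at position $j$ to $e_j$. Let it send all other binary words to zero, and let $\mathcal N$ consist of those words. A lift of $c=(\kappa_1,\dots,\kappa_N)$ is $(\mathsf a+\kappa_1\mathsf b)\cdots(\mathsf a+\kappa_N\mathsf b)$.

For integer letters with coordinates bounded in absolute value by an integer $C\ge1$, first recode with $k=1$. Let $W$ have basis $e^\pm_{j,h}$ for $j\in[N]$ and $h\in[C]$, and put $\rho(e^\pm_{j,h})=\pm e_j$. The vectors $e^+_{j,h}+e^-_{j,h'}$ span the kernel, and every letter has a lift with coordinates in $\{0,1\}$. Now apply the first claim. ∎

A walk in an array may start and end anywhere, whereas an automaton has designated endpoints. The next lemma removes this difference.

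**Lemma B.4.** *From a regular language $L$ over $\mathbb R^2$ one can construct an array $v$ with $H(v)\ge1$, such that $H(v)=\infty$ if and only if $L$ spans. Its values are letters of $L$, $\mathsf a$, $\mathsf b$ or zero.*

*Proof:* Discard the empty word from $L$. For $\ell\ge1$ put
$$\operatorname{pad}(c_1\cdots c_\ell)=\mathsf a\,c_1\,\mathsf a\,c_2\cdots\mathsf a\,c_\ell\,\mathsf a,$$
and extend this linearly to tensors. Let $\mathcal F$ be the set of binary words that begin and end with $\mathsf a$ and do not contain $\mathsf{bb}$. Define
$$L'=\operatorname{pad}(L)\cup\big(\mathcal F\setminus\operatorname{pad}(\{\mathsf a,\mathsf b\}^+)\big),\qquad \mathcal S=\mathsf{bb}\,\mathsf b^*,\qquad L^\sharp=\mathcal S(L'\mathcal S)^*.$$
We call the words of $\mathcal S$ *separators*. A *factor* of $L^\sharp$ is a contiguous subword of one of its words. We claim that the factors span if and only if $L$ spans.

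Suppose $L$ spans. Then every word of $\mathcal F$ is a linear combination of words of $L'$ of the same length. Let $w$ be binary. Cutting $\mathsf{bba}\,w\,\mathsf{abb}$ at its maximal runs of at least two $\mathsf b$'s shows that it belongs to $\mathcal S(\mathcal F\mathcal S)^*$. It is therefore a linear combination of words of $L^\sharp$. Contracting the first three positions against $\mathsf{bba}$ and the last three against $\mathsf{abb}$ expresses $w$ as a linear combination of factors.

Conversely, let $\lambda\ne0$ be orthogonal to all words of $L$ of length $\ell$. Put $\lambda^\sharp=\mathsf{bb}\operatorname{pad}(\lambda)\,\mathsf{bb}\neq0$. Suppose that a factor $y$ of length $2\ell+5$ has $\langle\lambda^\sharp,y\rangle\ne0$. Fix a word of $L^\sharp$ containing $y$, together with its decomposition into separators and words of $L'$.

The first two and last two letters of $y$ have non-zero $\mathsf b$-coordinate. Every word of $L'$ begins and ends with $\mathsf a$, and has an $\mathsf a$ in each adjacent pair. Hence those four letters lie in separators.

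The letters of $y$ at positions $3,5,\dots,2\ell+3$ have non-zero $\mathsf a$-coordinate, so they lie outside the separators. So do the letters between them, since separators have length at least two. Thus positions $3$ to $2\ell+3$ form one complete word of $L'$. Every word of $L'$ of that length is orthogonal to $\operatorname{pad}(\lambda)$, a contradiction. This proves the claim.

Take a labelled graph for $L^\sharp$, and delete the vertices that lie on no walk from an initial to a final vertex. The label sequences of all remaining walks are exactly the factors. Let $[n]$ index the remaining vertices and edges together. Define $v(i,j)$ to be the label of $j$ if $j$ is an edge that starts at the vertex $i$, or at the end of the edge $i$. Otherwise put $v(i,j)=0$.

Each tensor $v(i_0,i_1)\otimes\dots\otimes v(i_{T-1},i_T)$ is zero or a factor, and every factor occurs. Both $\mathsf a$ and $\mathsf b$ are factors, so $H(v)\ge1$. ∎

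### B.5 From Arrays to Markov Switching Models

Each realisation has a positive baseline density $p_0$ and further densities $p_c=p_0(1+\tilde w_c)$. Dividing by $p_0$ and changing basis shows that its horizon equals that of the family $\{1\}\cup\{\tilde w_c\}_c$. Identities in the next two lemmas are pointwise.

**Lemma B.5 (Adding a Baseline).** *Let $w=(w_c)_c$ be a finite family of functions on $\mathcal Y^2$, and let $I\subseteq\mathbb R$ have at least two elements. On pairs of states $(y,z),(y',z')\in\mathcal Y\times I$, let $w^+$ consist of $1$ and the functions $z'w_c(y,y')$. Then the relations of $w^+$ do not depend on $I$, and $H(w^+)=H(w)$.*

*Proof:* A linear combination of products of length $T$ is multi-affine in $z_1,\dots,z_T$. It vanishes exactly when, for every $J\subseteq[T]$, the coefficient of $\prod_{t\in J}z_t$ vanishes. This condition does not involve $I$.

That coefficient is a combination of the products $\prod_{t\in J}w_{c_t}(y_{t-1},y_t)$. Different maximal runs of $J$ involve disjoint variables, so these products are linearly independent if $T\le H(w)$. Conversely, a relation of $w$ gives one of $w^+$, with $J=[T]$. ∎

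**Class (m1).** On $[n]\times\{\pm1\}$, put $p_0=1/(2n)$ and
$$p_b\big((j,s')\mid(i,s)\big)=\frac{1+\eta\,ss'\,v_b(i,j)}{2n},\qquad b=1,2.\tag{4}$$
For small rational $\eta>0$, these matrices are positive and doubly stochastic. The numbers $z_t=\eta s_{t-1}s_t$ range freely over $\{\pm\eta\}$. By Lem. B.5, the horizon is $H(v)$.

**Class (m2).** Suppose $v$ takes values in $\{0,1\}^2$. Put
$$\Delta_{ij}(u,u')=\max\big(0,\tfrac12-|u-i|-|u'-j|\big),\qquad g_0=0,\qquad g_b=\sum_{i,j\in[n]}v_b(i,j)\Delta_{ij}.\tag{5}$$
These are ReLU networks with two hidden layers and rational weights.

Consider a transition from $(u,y)$ to $(u',y')$. Let $i$ and $j$ be nearest points of $[n]$ to $u$ and $u'$, with ties broken by a fixed rule. Only $\Delta=\Delta_{ij}(u,u')$ can be non-zero. Since $v_b(i,j)\in\{0,1\}$,
$$p_b/p_0-1=z\,v_b(i,j),\qquad z=\exp(y'\Delta-\Delta^2/2)-1.$$
Every relation of $v^+$ therefore gives a relation of the model. Conversely, a relation of the model holds everywhere by continuity. At points with all $u_t\in[n]$, the numbers $z_t=e^{y_t/2-1/8}-1$ vary freely, so it gives a relation of $v^+$. The horizon is again $H(v)$.

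**Class (m3).** Analytic functions cannot be supported on separate cells. Instead, we attach a variable change of basis to each state, and let it cancel across the overlap.

**Lemma B.6 (Polynomial Realisation).** *View $v_1,v_2$ as $n\times n$ matrices. For pairs of real $n\times n$ matrices $\xi=(G,Z)$ and $\xi'=(G',Z')$, put*
$$W_b(\xi,\xi')=\operatorname{adj}(G)\,(v_b\circ Z')\,G',\qquad b=1,2,$$
*where $\operatorname{adj}$ is the adjugate and $\circ$ is the entrywise product. The family $w$ of the $2n^2$ entries $w_{b,k,l}=(W_b)_{kl}$ satisfies $H(w)=H(v)$.*

*Proof:* Let $\lambda$ be a relation of $v$ of length $T$. Since $G\operatorname{adj}(G)=\det(G)I$,
$$\sum_b\lambda(b)\prod_{t=1}^TW_{b_t}(\xi_{t-1},\xi_t)=\Big(\prod_{t=1}^{T-1}\det G_t\Big)\operatorname{adj}(G_0)\Big[\sum_b\lambda(b)\prod_{t=1}^T(v_{b_t}\circ Z_t)\Big]G_T,$$
with matrix products taken in order of increasing $t$. The $(i_0,i_T)$ entry of the bracket is
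$$\sum_{i_1,\dots,i_{T-1}}\ \prod_t(Z_t)_{i_{t-1}i_t}\ \sum_b\lambda(b)\prod_tv_{b_t}(i_{t-1},i_t)=0.$$
So the $(1,1)$ entry of the left side gives a relation of $w$ of length $T$.

Conversely, let $T\le H(v)$, and let coefficients $\Lambda(b,k,l)$ give a vanishing combination of the products of $w$ of length $T$. Fix $i_0,\dots,i_T$ and set $Z_t=E_{i_{t-1}i_t}$. The identity becomes
$$\sum_{k,l\in[n]^T}\Big[\sum_b\Lambda(b,k,l)\prod_{t=1}^Tv_{b_t}(i_{t-1},i_t)\Big]\operatorname{adj}(G_0)_{k_1i_0}\,(G_T)_{i_Tl_T}\prod_{t=1}^{T-1}\big(\operatorname{adj}(G_t)E_{i_ti_t}G_t\big)_{k_{t+1}l_t}=0.\tag{6}$$

As $G$ ranges over invertible matrices, $\operatorname{adj}(G)E_{ii}G$ attains a non-zero multiple of every rank-one idempotent. These idempotents include $E_{kk}$ and $E_{kk}+E_{kl}$ for $k\ne l$, so they span all matrices. Hence the $n^2$ entries of $\operatorname{adj}(G)E_{ii}G$ are linearly independent functions of $G$. The entries of a column of $\operatorname{adj}(G)$ are also independent, as are those of a row of $G$.

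The $G_t$ are separate variables, so every bracket in (6) vanishes. This holds for all $i_0,\dots,i_T$. Since $T\le H(v)$, we get $\Lambda=0$. ∎

Add a real coordinate $s$ to the state, and put $\tilde w_c=\eta ss'w_c(\xi,\xi')$. By Lems. B.5 and B.6, the family $\{1\}\cup\{\tilde w_c\}_c$ has horizon $H(v)$. In each of its products, every scalar variable has degree at most two.

Now apply a Kronecker substitution at each time step. Replace $s$ by $u$, and the $k$-th entry of $(G,Z)$ by $u^{4^k}$, for $k\in[2n^2]$. By uniqueness of base-four expansions, distinct monomials in the products remain distinct. The relations are therefore unchanged.

Each $\tilde w_c$ becomes a polynomial $q_c(u,u')$ that is odd in both arguments, with coefficients linear in the entries of $v$. Put $q_0=0$, take $\eta$ small and rational, and set $u=\tanh x$. Since $\tanh$ maps onto an interval, this last step also preserves the relations. We obtain a model in (m3) with $2n^2+1$ regimes and horizon $H(v)$.

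### B.6 Universality and Undecidability

*Proof of Thm. 3.6:* Assume condition 4. Apply Lems. B.1 and B.2, the first claim of Lem. B.3, and Lem. B.4. The languages and graphs do not depend on $\theta$. Only the vectors named by the letters do, and they are affine in $\theta$. We obtain an affine family of arrays with $H(v_\theta)<\infty$ exactly for $\theta\in\mathcal E$. Its entries are bounded on $[0,1]^d$, so one $\eta$ works for all $\theta$ in App. B.5. This proves conditions 2 and 3. Condition 2 implies condition 1.

Assume condition 1. For each $T$, the $K^T$ products in (2) are vectors in $\mathbb R^{\mathcal X^{T+1}}$ with entries polynomial in $\theta$. Let $P_T$ be their Gram determinant, with denominators cleared. The sequence $(P_T)$ is computable, and $P_T(\theta)=0$ exactly when there is a relation of length $T$. This gives condition 4. Under condition 3, apply the same argument to the coefficient vectors of the polynomials $\prod_t(1+q_{r_t}(u_{t-1},u_t))$. ∎

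*Proof of Thm. 3.5:* Let $k_1,k_2,\dots$ be a computable enumeration of an undecidable set $S$ of positive integers. Put $P_j(\theta)=k_j\theta-1$. The preceding proof gives fixed affine families in (m1) and (m3) that are non-identifiable at $\theta=1/k$ exactly when $k\in S$.

For (m2), apply Lem. B.2 to the integer matrices $kM_\sigma(1/k)$. Then apply the integer case of Lem. B.3, Lem. B.4 and (5). This produces, effectively in $k$, a model that is non-identifiable exactly when $k\in S$. The first claim follows.

In each class, the model for $k$ has the same horizon as a rational array that is computable from $k$. Suppose a computable function of the model bounded all finite horizons, and let $B$ be its value on this model. One rank computation would test the array for a relation of length $B+1$, and so decide whether $k\in S$. This is impossible. ∎

**Remark B.7 (Two Regimes with Zero Entries).** Let $v$ take values in $\{0,1\}^2$, as in the reduction for (m2). For $b=1,2$, put $p_b(j\mid i)=v_b(i,j)/n$, and send the remaining mass to a new absorbing state. A relation of this model restricts to a relation of $v$.

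Conversely, if $\lambda$ is a relation of $v$ of length $T$, then $\lambda\otimes(1,-1)$ is a relation of the model. On paths with $x_0,\dots,x_T\in[n]$, the factor from $\lambda$ vanishes. On every other possible path, $x_T$ is the absorbing state, where $p_1=p_2$. Hence identifiability of two stochastic matrices is undecidable.
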